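# On the optimality of an associative memory with huge storage capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demircigil, Heusel, Löwe, Upgang and Vermet proved that the Hopfield model with exponential interaction function repairs $\rho N$ random errors in each of $e^{\alpha N}$ random patterns simultaneously if $\alpha<I(1-2\rho)/2$, where $I$ is the rate function of fair coin tossing. We show that for $0.3\le\rho<1/2$ no choice of patterns and no retrieval rule improves this exponent. More precisely, if $M$ patterns are corrupted independently and $M^22^{-N}\binom N{\rho N}\to\lambda\in(0,\infty)$, the best possible probability of retrieving all of them tends to $e^{-\lambda/2}$. The exponential model with random patterns achieves $e^{-\kappa\lambda}$ for an explicit $\kappa$, so it misses the optimal number of patterns only by a constant factor. For small $\rho>0$, in contrast, suitable patterns improve the exponent.

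## 1. Introduction

An associative memory on $N$ neurons has to recover patterns $\xi^1,\dots,\xi^M\in\Sigma_N:=\{-1,+1\}^N$ from corrupted versions of them. Hopfield's model [11] does this without error for a number of random patterns of order $N/\log N$ [15]. Krotov and Hopfield [12] proposed to increase the capacity by using a steeper interaction function $F$. Demircigil et al. [7] analyzed the choice $F(x)=e^x$, which gives the dynamics $T=(T_i)$,

$$T_i(\sigma)=\operatorname{sgn}\sum_{\mu=1}^M\xi_i^\mu\exp\Big(\sum_{j\ne i}\xi_j^\mu\sigma_j\Big).\tag{1}$$

Let $S(\xi,r)$ and $B(\xi,r)$ be the Hamming sphere and ball of radius $r$ around $\xi$. Throughout, $r=r_N$ is an integer with $r/N\to\rho$. Each pattern $\xi$ receives a *probe* $\tilde\xi$, drawn uniformly from $S(\xi,r)$, independently for different patterns. Put

$$I(x)=\tfrac12\big((1+x)\log(1+x)+(1-x)\log(1-x)\big),\qquad p=2^{-N}\tbinom Nr=e^{-NI(1-2\rho)+o(N)}.$$

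**Theorem 1.1** ([7]). *Let $r=\rho N$ with $0\le\rho<1/2$, and let $0<\alpha<I(1-2\rho)/2$. For $M=e^{\alpha N}+1$ independent uniform patterns, $\mathbb P(\forall\mu:T(\tilde\xi^\mu)=\xi^\mu)\to1$.*

How much of this bound is due to the model? The factor $1/2$ comes from a union bound over the patterns. It is not forced by volume, since at $\alpha=I(1-2\rho)/2$ the spheres $S(\xi^\mu,r)$ occupy an exponentially small part of $\Sigma_N$. One might therefore expect an exponential gain from well separated patterns or from a better dynamics.

To allow for both, let $\mathcal C\subset\Sigma_N$ be any set of patterns and let $D:\Sigma_N\to\Sigma_N$ be any map, which may depend on $\mathcal C$. This covers every interaction function and any number of update steps. Define

$$\Pi(\mathcal C,D)=\mathbb P\big(\forall\xi\in\mathcal C:D(\tilde\xi)=\xi\big),\qquad \Pi^*(M)=\max_{|\mathcal C|=M}\max_D\Pi(\mathcal C,D).$$

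Our main result is that, for large error rates, the best memory obeys the law of the birthday problem.

**Theorem 1.2.** *Let $0.3\le\rho<1/2$ and $M^2p\to\lambda\in[0,\infty]$. Then*

$$\Pi^*(M)\to e^{-\lambda/2}.$$

*In particular, if $M\ge e^{\alpha N}$ with $\alpha>I(1-2\rho)/2$, then the probability of retrieving all patterns tends to $0$, uniformly over all sets of $M$ patterns and all retrieval maps.*

We compare this with the exact behavior of the model of [7].

**Theorem 1.3.** *Let $1/8\le\rho<1/2$ and $M^2p\to\lambda\in(0,\infty)$. For independent uniform patterns,*

$$\mathbb P\big(\forall\mu:T(\tilde\xi^\mu)=\xi^\mu\big)\to e^{-\kappa\lambda},\qquad\kappa=\frac{(1-\rho)^2}{\rho(1-2\rho)}.$$

Hence, for $0.3\le\rho<1/2$ and any prescribed success probability in $(0,1)$, the best memory stores asymptotically $\sqrt{2\kappa}$ times as many patterns as the exponential model with random patterns. For $\rho=1/3$ this factor is $2\sqrt2$.

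Some restriction on $\rho$ in Theorem 1.2 is necessary.

**Theorem 1.4.** *Let $0<\rho<1/2$ satisfy $I((1-2\rho)^2)>I(1-2\rho)/2$. Then there are $\alpha>I(1-2\rho)/2$ and, for large $N$, sets $\mathcal C$ of at least $e^{\alpha N}$ patterns for which the dynamics (1) satisfies $\Pi(\mathcal C,T)\to1$.*

Since $x^2/2\le I(x)\le x^2\log2$, the condition holds for $0<\rho\le0.08$. Numerically it holds up to $\rho\approx0.136$.

Theorem 1.2 rests on a geometric fact: in a range of exponentially small densities, no arrangement of spheres overlaps noticeably less than a random one. Put

$$\alpha_0(\rho)=\log2-I\Big(\sqrt{1-(1-2\rho)^4}\Big).$$

We check below that $\alpha_0(\rho)<I(1-2\rho)/2$ for $0.3\le\rho<1/2$.

**Theorem 1.5.** *Let $0.3\le\rho<1/2$ and $N^{-1}\log M\to\alpha$, where $\alpha_0(\rho)<\alpha\le I(1-2\rho)/2$. Let $A(\xi)=S(\xi,r)$ for all $\xi$, or $A(\xi)=B(\xi,r)$ for all $\xi$, and put $V=|A(\xi)|$. Then*

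$$\min_{|\mathcal C|=M}\Big(MV-\Big|\bigcup_{\xi\in\mathcal C}A(\xi)\Big|\Big)=(1+o(1))\frac{M^2V^2}{2^{N+1}}.$$

The case of balls has a consequence for channel coding.

**Corollary 1.6.** *Let $9/58\le q<1/2$ and $\rho=\sqrt q/(\sqrt q+\sqrt{1-q})$, and let $M$ be as in Theorem 1.5. On the binary symmetric channel with crossover probability $q$, the least average error probability of a code of length $N$ with $M$ words is*

$$(1+o(1))\,\frac{M}{4(1-2\rho)\sqrt{\pi\rho(1-\rho)N}}\Big(\frac12+\sqrt{q(1-q)}\Big)^N.$$

*A uniformly random code attains this value in expectation.*

**Remark 1.7.** The difference between retrieving a typical pattern and retrieving all patterns is studied for continuous neurons by Lucibello and Mézard [14]. A signal-to-noise analysis of the binary model is given in [1]. Both papers concern random patterns and a fixed dynamics. For independent bit flips, decoding all words at once is the bee-identification problem of Tandon, Tan and Varshney [18], who bound its error exponent.

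The closest earlier converses come from coding theory. Litsyn [13] combined linear programming bounds on distance distributions with Bonferroni's inequality. Barg and McGregor [5], using also a method of Burnashev, showed that random codes have the optimal error *exponent* on an interval below the critical rate, which is $I(1-2\rho)$ in the notation of Corollary 1.6. We follow the same two-step plan. Those arguments lose factors $e^{o(N)}$, and the new point here is to carry out both steps with a loss of $1+o(1)$.

Refined asymptotics are known for the random ensemble [9, 10], and for optimal codes above the critical rate (see [2]). We know of no earlier determination of the prefactor for optimal codes on this channel at positive rates below the critical rate.

**Remark 1.8.** The numbers $\alpha_0(\rho)$ and $I((1-2\rho)^2)$ are the first linear programming bound of [16] and the Gilbert–Varshamov bound, both at relative distance $2\rho(1-\rho)$. The gap between Theorems 1.2 and 1.4 thus reflects the gap between these two bounds, and we leave it open. We have not tried to use the recent improvements of [16] discussed in [4].

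All results are proved in the next section, beginning with Theorem 1.5.

## 2. Proofs

Write $d(\cdot,\cdot)$ for the Hamming distance and $\langle\cdot|\cdot\rangle$ for the inner product. Put $m=1-2r/N$ and $u_0=m^2$. We always take $N$ large. Positive constants $c,C$ may depend on parameters that are fixed before $N\to\infty$. We use the series $I(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$ and the standard estimates

$$\frac{e^{-nI(1-2k/n)}}{n+1}\le2^{-n}\binom nk\le2^{-n}\sum_{j\le k}\binom nj\le e^{-nI(1-2k/n)}\qquad(k\le n/2).$$

Until the end of the proof of Corollary 1.6 we assume $0.3\le\rho<1/2$, so that $u_0\le0.17$.

We first verify that $\alpha_0(\rho)<I(1-2\rho)/2$. Let $\bar u=(1-2\rho)^2\le0.16$. Then $\alpha_0$ is the binary entropy $h(t)$ of $t=\bar u^2/(2+2\sqrt{1-\bar u^2})\le\bar u^2/3.97$, and $h(t)\le t\log(e/t)$. The function $x\log(3.97e/x^2)$ increases on $(0,0.16]$ and is less than $0.97$ at $0.16$. Hence $\alpha_0\le0.97\bar u/3.97<\bar u/4\le I(1-2\rho)/2$.

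To treat spheres and balls together, fix an integer $J\ge0$ and let for now

$$A(\xi)=\bigcup_{j=0}^JS(\xi,r-2j),\qquad V=|A(\xi)|,\qquad p_A=2^{-N}V\le e^{-NI(m)}.$$

Call two distinct points $\xi,\xi'$ *close* if their distance $d$ is even and their overlap $u=1-2d/N$ is at least $u_0-N^{-1/3}$. Put $w(\xi,\xi')=|A(\xi)\cap A(\xi')|/V$ for close points, and $w(\xi,\xi')=0$ otherwise.

The spheres of radius $r$ around two close points share $\binom d{d/2}\binom{N-d}{r-d/2}$ elements. Therefore, for close points,

$$w(\xi,\xi')\ge\frac{e^{N(I(m)-\Phi(u))}}{(N+1)^2},\qquad\text{where}\quad\Phi(u)=\frac{1+u}2I(z),\quad z=\frac{2m}{1+u}.\tag{2}$$

**Lemma 2.1.** *If $\mathcal C\subset\Sigma_N$ and $\liminf N^{-1}\log|\mathcal C|>\alpha_0(\rho)$, then*

$$\sum_{\xi,\xi'\in\mathcal C}w(\xi,\xi')\ge(1-o(1))\,p_A|\mathcal C|^2.$$

*Proof.* We use Delsarte's method [6]. As in [16, 17], the test function is built from a linear factor times a square. We choose the square so that it reproduces the Gaussian profile of the sphere intersections.

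For $x\in\Sigma_N$ let $d$ be the number of its negative coordinates, $u=1-2d/N$ and $y=\sqrt N(u-u_0)$. With $\mathbf 1=(1,\dots,1)$, let

$$g(x)=\frac{|A(\mathbf 1)\cap A(x)|}{Vp_A}.$$

Then $w(\xi,\xi')=p_Ag(\xi\xi')$ for close points, the product being taken coordinatewise.

Let $\gamma$ and $\gamma_1$ be the centered Gaussian densities with variances $(1-\bar u)^2$ and $1-\bar u^2$. The function $2^{-N}g$ is the law of the product of two independent uniform elements of $A(\mathbf 1)$. Given their numbers of negative coordinates, $\sqrt Ny$ is a constant plus four times a hypergeometric variable. It has mean $O(1)$ and variance asymptotic to $16\rho^2(1-\rho)^2N=(1-\bar u)^2N$. The local limit theorem gives, uniformly for even $d$ and bounded $y$,

$$2^{-N}\tbinom Nd\,g(x)=4N^{-1/2}(\gamma(y)+o(1)).\tag{3}$$

Define $s\in(0,1)$ by $2s/(1+s^2)=u_0$, and put $\tau=s^2/(1+s^2)$ and $\ell=s/(1-s^2)$. Then

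$$\frac\tau s=(1-\tau)s=\frac{u_0}2,\qquad\frac{(1\pm s)^2}{1+s^2}=1\pm u_0,\qquad\frac{\tau(1-\tau)}{\ell^2}=1-u_0^2,\qquad h(\tau)\to\alpha_0.\tag{4}$$

Let $e_j(x)$ be the elementary symmetric polynomials, so that

$$P(\zeta):=\sum_j\zeta^je_j(x)=(1-\zeta)^d(1+\zeta)^{N-d}.$$

Fix $\varepsilon\in(0,1)$. Let $\chi(t)=\cos(\pi t/(2b))$ for $|t|\le b$ and $\chi(t)=0$ otherwise, with $b$ so large that $\int\chi^2\gamma>1-\varepsilon$. Put

$$\varphi=\chi\sqrt{\gamma/\gamma_1},\qquad\varphi_j=\varphi\Big(\frac{j-\tau N}{\ell\sqrt N}\Big),\qquad a_j=\frac{s^j\varphi_j}{(1+s^2)^{N/2}},\qquad G=\sum_ja_je_j.$$

Our test function is

$$f=(1+e_N)\,(1+y/K)\,G^2,$$

where $K\ge b/\varepsilon$ is a constant chosen in Step 1.

*Step 1: positivity.* Since $e_1e_j=(j+1)e_{j+1}+(N-j+1)e_{j-1}$, the coefficient of $e_j$ in $e_1G$ is $ja_{j-1}+(N-j)a_{j+1}$.

Suppose $a_j>0$. By (4), both $j/s$ and $(N-j)s$ equal $Nu_0/2+O(\sqrt N)$. For $|t|<b$ and small $\delta$ we have $\chi(t+\delta)+\chi(t-\delta)\ge2\cos(\pi\delta/(2b))\chi(t)$. As $\sqrt{\gamma/\gamma_1}$ is smooth and positive, it follows that $\varphi_{j-1}+\varphi_{j+1}\ge(2-C/\sqrt N)\varphi_j$. Hence there is a constant $K_0$ with

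$$ja_{j-1}+(N-j)a_{j+1}\ge(Nu_0-K_0\sqrt N)a_j.$$

This also holds when $a_j=0$.

Take $K\ge K_0/\varepsilon$. Since $y=(e_1-Nu_0)/\sqrt N$, the coefficient of $e_j$ in $(1+y/K)G$ is at least $(1-\varepsilon)a_j$. So $f$ has nonnegative coefficients $\hat f(E)$ in the basis $\prod_{i\in E}x_i$, $E\subset\{1,\dots,N\}$, and

$$\hat f(\emptyset)\ge(1-\varepsilon)\sum_j\tbinom Nja_j^2=(1-\varepsilon)\sum_j\tbinom Nj\tau^j(1-\tau)^{N-j}\varphi_j^2.$$

By (4) and the central limit theorem, the last sum tends to $\int\varphi^2\gamma_1=\int\chi^2\gamma$. Consequently

$$\sum_{\xi,\xi'\in\mathcal C}f(\xi\xi')=\sum_E\hat f(E)\Big(\sum_{\xi\in\mathcal C}\prod_{i\in E}\xi_i\Big)^2\ge(1-\varepsilon)^2|\mathcal C|^2.\tag{5}$$

Only indices $j=\tau N+O(\sqrt N)$ occur in $G$, and $2\tau\log s-\log(1+s^2)=-h(\tau)$. This gives

$$f(\mathbf 1)\le e^{N\alpha_0+o(N)}=o(|\mathcal C|).\tag{6}$$

*Step 2: bounded $y$.* For $0<t<1$ write $\log|P(te^{i\vartheta})|=U_t(\cos\vartheta)$, where

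$$U_t(v)=\tfrac d2\log(1+t^2-2tv)+\tfrac{N-d}2\log(1+t^2+2tv).$$

On $[-1,1]$ we have

$$U_t''\le-Nt^2/8,\qquad U_t'(1)=t\Big(\frac{N-d}{(1+t)^2}-\frac d{(1-t)^2}\Big).\tag{7}$$

By (4), $U_s'(1)$ vanishes at $u=u_0$, so it is $O(\sqrt N)$ for bounded $y$. Together with (7), this shows that $|P(se^{i\vartheta})|\le CP(s)$ for all $\vartheta$.

The function $\varphi$ is Lipschitz with compact support. Hence $\varphi(t)=\int\psi(\vartheta)e^{i\vartheta t}\,d\vartheta$ with an integrable $\psi$, and

$$\frac{(1+s^2)^{N/2}G(x)}{P(s)}=\int\psi(\vartheta)\,e^{-i\vartheta\tau\sqrt N/\ell}\,\frac{P(se^{i\vartheta/(\ell\sqrt N)})}{P(s)}\,d\vartheta.\tag{8}$$

The function $\Lambda(\zeta)=\log P(se^\zeta)$ satisfies

$$\Lambda'(0)=N\ell(u-s)=\tau N+\ell y\sqrt N,\qquad\Lambda''(0)=U_s'(1)=O(\sqrt N),$$

and $\Lambda'''=O(N)$ near $0$. So the integrand in (8) is $\psi(\vartheta)(e^{i\vartheta y}+o(1))$ for each $\vartheta$. By dominated convergence, (8) equals $\varphi(y)+o(1)$, uniformly for bounded $y$.

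By (4), $2^{-N}\binom NdP(s)^2(1+s^2)^{-N}$ is the probability that a binomial variable with parameters $N$ and $(1-u_0)/2$ equals $d$. This is $2N^{-1/2}(\gamma_1(y)+o(1))$. Comparing with (3), we obtain for every fixed $Y$, uniformly for even $d$ and $-K\le y\le Y$,

$$f(x)/g(x)=(1+y/K)\chi(y)^2+o(1)\le1+2\varepsilon.\tag{9}$$

*Step 3: large $y$.* For $u>u_0$ write $u=u_0\cosh\omega$ with $\omega>0$, and put $t=se^{-\omega}$. By (4), $u=\tau/t+(1-\tau)t$.

Since $u>u_0$ and $t<s$, we have $U_t'(1)\ge0$. By concavity, the maximum of $|P|$ on the circle of radius $t$ is $P(t)$. Cauchy's estimate gives $|e_j(x)|\le t^{-j}P(t)$, and thus

$$G(x)^2\le CN^2e^{NL(u)+C\omega\sqrt N},$$

where

$$L(u)=2\tau\omega+(1-u)\log(1-t)+(1+u)\log(1+t)-\log(1+s^2).$$

On the other hand, for even $d>0$, (2) gives $g(x)\ge(N+1)^{-2}e^{NR(u)}$ with $R(u)=2I(m)-\Phi(u)$. We compare $L$ and $R$.

From (4) we get $L(u_0)=I(u_0)$. At $u=u_0$ we have $1\pm z=(1\pm m)^2/(1+m^2)$, and substitution gives $R(u_0)=I(u_0)$ as well.

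With $\omega=\log(s/t)$, the partial derivative of the expression for $L$ with respect to $t$ vanishes, because $u=\tau/t+(1-\tau)t$. By convexity of $\operatorname{artanh}$,

$$L'(u)=2\operatorname{artanh}t\le2e^{-\omega}\operatorname{artanh}s=e^{-\omega}\operatorname{artanh}u_0.$$

Next, $R'(u)=-\frac14\log(1-z^2)\ge z^2/4$ and $R'(u_0)=\operatorname{artanh}u_0$. We claim that

$$uR'(u)\ge u_0\operatorname{artanh}u_0\qquad(u_0\le u\le1).$$

For $u\le1/2$ this follows from

$$(uR')'\ge\frac{z^2}4\Big(1-\frac{2u}{(1+u)(1-z^2)}\Big)\ge0,$$

where the last inequality is equivalent to $1-u^2\ge4u_0$. For $u\ge1/2$ we have $uR'(u)\ge u_0u/(1+u)^2\ge2u_0/9$, and $2/9>\operatorname{artanh}0.17$. This proves the claim.

It follows that

$$R'(u)-L'(u)\ge\Big(\frac1{\cosh\omega}-e^{-\omega}\Big)\operatorname{artanh}u_0=e^{-\omega}\tanh(\omega)\operatorname{artanh}u_0.$$

On $[u_0,1]$ we have $c\sqrt{u-u_0}\le\omega\le C\sqrt{u-u_0}$. Hence $R(u)-L(u)\ge c(u-u_0)^{3/2}$, and

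$$f(x)/g(x)\le CN^5\exp\big(-N^{1/4}(cy^{3/2}-Cy^{1/2})\big).$$

For a sufficiently large constant $Y$, this tends to $0$ uniformly in $y\ge Y$.

*Conclusion.* The function $f$ vanishes for odd $d$ and is nonpositive for $y\le-K$. With (9) and Step 3 we obtain $p_Af(\xi\xi')\le(1+2\varepsilon)w(\xi,\xi')$ for all $\xi\ne\xi'$. Insert this and (6) into (5), and let $\varepsilon\to0$. ∎

Lemma 2.1 counts pairs of spheres, and all their intersections could still lie in a small set that is covered many times. The next lemma will exclude this. Put

$$Q=\exp\big(N(I(m)/2-m^2/40)\big).$$

**Lemma 2.2.** *Let $\xi^1,\xi^2,\xi^3$ be distinct points such that at least two of the three pairs are close. With $w_{ij}=w(\xi^i,\xi^j)$,*

$$|A(\xi^1)\cap A(\xi^2)\cap A(\xi^3)|\le VQ\,(w_{12}w_{13}+w_{12}w_{23}+w_{13}w_{23}).$$

*Proof.* All three distances are even. Label the points so that the overlaps $v,u,u'$ of the pairs $12,13,23$ satisfy $v\ge u\ge u'$. Then the first two pairs are close, and in particular $u>0$. We may assume $\xi^1=\mathbf 1$. The set $E=\{i:\xi_i^2=1\}$ satisfies $|E|=N(1+v)/2$ and $\sum_{i\in E}\xi_i^3=N(u+u')/2$.

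Let $\sigma$ be uniform on $A(\xi^1)\cap A(\xi^2)$, conditioned on its distances to $\xi^1$ and $\xi^2$. This fixes the sums $\sum_{i\in E}\sigma_i=mN+O(1)$ and $\sum_{i\notin E}\sigma_i=O(1)$.

Now take independent signs whose means are constant on $E$ and on its complement, and which have these two sums as expectations. Conditioning them on the two sums gives the law of $\sigma$. The conditioning event has probability at least $(N+1)^{-2}$, since an integer mean of a binomial law is also its mode.

Put $a=(1-u)/(1+u)$. For the independent signs, the inner product with $\xi^3$ has mean

$$mN\frac{u+u'}{1+v}+O(1)\le mN(1-a)+O(1).$$

Membership in $A(\xi^3)$ requires an inner product of at least $mN$. Hoeffding's inequality and (2) therefore give

$$\frac{|A(\xi^1)\cap A(\xi^2)\cap A(\xi^3)|}V\le CN^2e^{-Nm^2a^2/2}w_{12}\le CN^4e^{N(\Phi(u)-I(m)-m^2a^2/2)}w_{12}w_{13}.$$

Here $z=m(1+a)\le2m/(1+m^2)+o(1)$, so $z^2\le1/2$. The series for $I$ yields

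$$I(z)\le\frac{z^2}2\Big(1+\frac{z^2}6+\frac{z^4}{15(1-z^2)}\Big)\le\frac98\cdot\frac{z^2}2.$$

Thus $\Phi(u)\le\frac98\cdot\frac{m^2}2(1+a)$. Using $I(m)\ge m^2/2$ we find

$$\frac32I(m)+\frac{m^2a^2}2-\Phi(u)\ge\frac{m^2}2\Big(a^2-\frac98a+\frac38\Big)\ge\frac{15}{512}m^2.$$

Since $15/512>1/40$, the lemma follows. ∎

*Proof of Theorem 1.5.* Let $n(\sigma)$ be the number of $\xi\in\mathcal C$ with $\sigma\in A(\xi)$. The quantity to be minimized is

$$\Delta(\mathcal C)=\sum_\sigma(n(\sigma)-1)_+.$$

For a uniformly random set of size $M$, and for spheres and balls alike,

$$\mathbb E\Delta\le\sum_\sigma\mathbb E\tbinom{n(\sigma)}2\le M^2V^22^{-N-1}.\tag{10}$$

We prove the matching lower bound first for the sets $A(\xi)$ with fixed $J$. Let $\beta(\xi)$ be the fraction of $A(\xi)$ on which $n\ge2$. Since $n-1\ge n/2$ for $n\ge2$,

$$\Delta(\mathcal C)\ge\frac V2\sum_{\xi\in\mathcal C}\beta(\xi).\tag{11}$$

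Put $\theta=NMp_A$. The assumption $\alpha\le I(1-2\rho)/2$ implies $Q\theta\to0$. Choose $\mathcal C'\subset\mathcal C$ to maximize

$$\theta|\mathcal C'|-\frac12\sum_{\xi,\xi'\in\mathcal C'}w(\xi,\xi'),$$

and let $W(\xi)=\sum_{\xi'\in\mathcal C'}w(\xi,\xi')$. Removing or adding a single point shows that $W\le\theta$ on $\mathcal C'$ and $W\ge\theta$ on $\mathcal C\setminus\mathcal C'$.

Let $\xi\in\mathcal C$. Consider any set of points of $\mathcal C'$ that are close to $\xi$ and whose weights $w(\xi,\cdot)$ have sum $W_0\le2\theta$. Bonferroni's inequality, Lemma 2.2 and the bound $W\le\theta$ on $\mathcal C'$ give

$$\beta(\xi)\ge W_0-Q\big(W_0^2/2+W_0\theta\big)\ge(1-2Q\theta)W_0.$$

For $\xi\in\mathcal C'$ we may take $W_0=W(\xi)$. For $\xi\notin\mathcal C'$, either a single weight is at least $\theta$, in which case $\beta(\xi)\ge\theta$, or we can arrange $\theta\le W_0\le2\theta$. Hence

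$$\sum_{\xi\in\mathcal C}\beta(\xi)\ge(1-o(1))\Big(\theta|\mathcal C\setminus\mathcal C'|+\sum_{\xi,\xi'\in\mathcal C'}w(\xi,\xi')\Big).$$

If $|\mathcal C\setminus\mathcal C'|\ge M/N$, the first term in the bracket is at least $M^2p_A$. Otherwise $|\mathcal C'|\sim M$, and by Lemma 2.1 the second term is at least $(1-o(1))M^2p_A$. With (11) we arrive at

$$\Delta(\mathcal C)\ge(1-o(1))M^2V^22^{-N-1}.\tag{12}$$

The case $J=0$ is the assertion for spheres.

For balls, apply (12) in dimension $N+1$ to $\mathcal C\times\{-1,+1\}$. There the sets $A(\cdot)$ have size

$$V_J=\sum_{j=0}^J\tbinom{N+1}{r-2j}=\sum_{k=r-2J-1}^r\tbinom Nk.$$

Fix a point $(\sigma,\sigma_{N+1})$. At most one of the two points $(\xi,\pm1)$ has distance in $\{r,r-2,\dots,r-2J\}$ from it, and in that case $\sigma\in B(\xi,r)$. So the quantity $\Delta$ for balls satisfies

$$2\Delta(\mathcal C)\ge(1-o(1))(2M)^2V_J^22^{-N-2}.$$

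Finally $V_J/|B(\xi,r)|\to1-(\rho/(1-\rho))^{2J+2}$, and we let $J\to\infty$. ∎

We can now deduce the main result.

*Proof of Theorem 1.2.* Since $\Pi^*$ is nonincreasing in $M$, it suffices to treat $0<\lambda<\infty$. Then Theorem 1.5 applies with $\alpha=I(1-2\rho)/2$.

Put $\varepsilon_\xi=\mathbb P(D(\tilde\xi)\ne\xi)$. Each configuration is mapped to at most one pattern, so

$$\tbinom Nr\sum_{\xi\in\mathcal C}(1-\varepsilon_\xi)\le\Big|\bigcup_{\xi\in\mathcal C}S(\xi,r)\Big|.\tag{13}$$

Theorem 1.5 gives $\sum_\xi\varepsilon_\xi\ge\lambda/2-o(1)$. By independence of the probes,

$$\Pi(\mathcal C,D)=\prod_\xi(1-\varepsilon_\xi)\le e^{-\lambda/2+o(1)}.$$

Conversely, take a minimizer in Theorem 1.5 with $M+\lceil M/N\rceil$ points. Let $D$ send every point of the union of the spheres to the center of a sphere containing it. Then (13) is an equality, so $\sum_\xi\varepsilon_\xi\to\lambda/2$. Discard the $\lceil M/N\rceil$ patterns with the largest $\varepsilon_\xi$. The others have $\varepsilon_\xi=O(N/M)$, so their product $\prod(1-\varepsilon_\xi)$ is at least $e^{-\lambda/2-o(1)}$. ∎

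*Proof of Corollary 1.6.* Repeating a codeword never helps, so codes may be taken to be sets. Put $b_k=q^k(1-q)^{N-k}$ for $k\le N$ and $b_{N+1}=0$. Let $V_k$ be the size of a ball of radius $k$, and let $\Delta_k$ be the quantity $\Delta$ for such balls.

Nearest neighbor decoding is optimal, and its error probability $P_e$ satisfies

$$M(1-P_e)=\sum_\sigma b_{d(\sigma,\mathcal C)}=\sum_k(b_k-b_{k+1})\Big|\bigcup_{\xi\in\mathcal C}B(\xi,k)\Big|.$$

As $\sum_k(b_k-b_{k+1})V_k=1$, this says $MP_e=\sum_k(b_k-b_{k+1})\Delta_k(\mathcal C)$.

Consider $Z=\sum_k(b_k-b_{k+1})V_k^2$. If $X$ is binomial with parameters $N$ and $\rho$, then

$$b_k\tbinom Nk^2=(\sqrt q+\sqrt{1-q})^{2N}\,\mathbb P(X=k)^2.$$

Moreover, $b_k$ decreases and $V_k\le(N+1)\binom N{\min(k,\lfloor N/2\rfloor)}$. Hence a window $k=\rho N+o(N)$ carries a fraction $1-o(1)$ of $Z$. In this window $(b_k-b_{k+1})V_k^2\sim b_k\binom Nk^2/(1-2\rho)$. The local limit theorem gives

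$$Z\sim\frac{(\sqrt q+\sqrt{1-q})^{2N}}{2(1-2\rho)\sqrt{\pi\rho(1-\rho)N}}.$$

Theorem 1.5 holds for every sequence of radii in the window, and hence uniformly in it. So $P_e\ge(1-o(1))MZ2^{-N-1}$ for every code. By (10), a random code has $\mathbb EP_e\le MZ2^{-N-1}$. ∎

We turn to the dynamics (1). From now on $0<\rho<1/2$, $\bar m=1-2\rho$, and the patterns are independent and uniform. Given $\delta\in(0,\bar m)$, call $\nu\ne\mu$ a *rival* of $\mu$ if $\langle\xi^\nu|\tilde\xi^\mu\rangle>(m-\delta)N$.

**Lemma 2.3.** *There is $\alpha_1>I(\bar m)/2$ with the following property. For each $\delta$ there is $c>0$ such that, if $M\le e^{\alpha_1N}$, then with probability tending to one, for all $\mu$,*

$$\sum_{\nu\ne\mu,\ \nu\text{ not a rival of }\mu}e^{\langle\xi^\nu|\tilde\xi^\mu\rangle}\le e^{(m-c)N}.$$

*Proof.* For $0\le k\le N$, the number of $\nu\ne\mu$ with $\langle\xi^\nu|\tilde\xi^\mu\rangle\ge k$ is binomial with mean at most $Me^{-NI(k/N)}$. By Chernoff's bound it exceeds $N\max(1,Me^{-NI(k/N)})$ with probability at most $(e/N)^N$. After a union bound over $\mu$ and $k$, all sums in the lemma are at most

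$$M+N(N+1)\max\Big(e^{(m-\delta)N},\ M\exp\big(N\max_{0\le x\le m}(x-I(x))\big)\Big).$$

It remains to check that $I(\bar m)/2+\max_{0\le x\le\bar m}(x-I(x))<\bar m$. If $\bar m\le\tanh1$, the maximum is $\bar m-I(\bar m)$ and the claim is clear. Otherwise $\bar m>0.76$, the maximum is $\log\cosh1<0.44$, and $I(\bar m)/2\le0.35\,\bar m$, which again suffices. ∎

*Proof of Theorem 1.3.* Choose $\delta$ with $2I(\bar m-\delta)>\frac32I(\bar m)$. The probability that some index has two rivals is at most $M^3e^{-2NI(m-\delta)}\to0$. We may therefore assume that this does not happen and that the bound of Lemma 2.3 holds.

Call $(\mu,\nu)$ a *collision* if $\mu\ne\nu$ and $d(\tilde\xi^\mu,\xi^\nu)\le r+1$. This event has probability

$$2^{-N}\sum_{k\le r+1}\tbinom Nk\sim p\,\frac{1-\rho}\rho\sum_{j\ge0}\Big(\frac\rho{1-\rho}\Big)^j=\kappa p.$$

If there is no collision, all patterns are retrieved. Indeed, in (1) with $\sigma=\tilde\xi^\mu$, the term $\mu$ has modulus at least $e^{mN-1}$. A rival contributes at most $e^{mN-3}$, and the remaining terms contribute $o(e^{mN})$.

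Now let $(\mu,\nu)$ be a collision and $\sigma=\tilde\xi^\mu$. Let $E$ be the set of sites $i$ at which the sum in (1), taken without $\mu$ and $\nu$, is nonzero and has sign $-\sigma_i$. Suppose that

$$\xi_i^\mu=\sigma_i\ne\xi_i^\nu\quad\text{for some }i\in E.\tag{14}$$

At this site the term $\mu$ has modulus $e^{mN-1}$, while the term $\nu$ has the opposite sign and at least the same modulus. So $T_i(\sigma)\ne\xi_i^\mu$.

To see that $E$ is large, give the other $M-2$ patterns $\xi$ probabilities proportional to $e^{\langle\xi|\sigma\rangle}$, and let $q_i$ be the probability that $\xi_i\ne\sigma_i$. Then $i\in E$ if and only if $q_i>1/(1+e^2)$. None of these patterns is a rival, so $\sum_iq_i\ge r$. Since $\rho\ge1/8>1/(1+e^2)$, we get $|E|\ge r-N/(1+e^2)\ge cN$.

Condition only on $\sigma$, on the other $M-2$ patterns and on the collision. This determines $E$, while $\xi^\mu$ and $\xi^\nu$ are independent and uniform on $S(\sigma,r)$ and $B(\sigma,r+1)$. For any fixed number $n$ of sites, the probability that none satisfies $\xi_i^\mu=\sigma_i\ne\xi_i^\nu$ tends to $(1-\rho(1-\rho))^n$. Hence the expected number of collisions with $|E|\ge cN$ that violate (14) is $o(M^2p)=o(1)$. Up to an event of probability $o(1)$, retrieval therefore succeeds exactly when there is no collision.

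We conclude with the Poisson approximation of [3, Theorem 1]. Suppose that each indicator $X_a$ is independent of the family of those $X_b$ with $b$ outside a neighborhood $\mathcal N_a\ni a$. Then

$$\Big|\mathbb P\Big(\sum_aX_a=0\Big)-e^{-\sum_a\mathbb EX_a}\Big|\le\sum_a\sum_{b\in\mathcal N_a}\mathbb EX_a\,\mathbb EX_b+\sum_a\sum_{b\in\mathcal N_a\setminus\{a\}}\mathbb E[X_aX_b].$$

We apply this to the collisions, with two ordered pairs being neighbors if they share an index. The expected number of collisions tends to $\kappa\lambda$.

Two collisions sharing exactly one index are independent. Thus the right side is $O(M^3p^2)=o(1)$, apart from the terms of the second sum with $a=(\mu,\nu)$ and $b=(\nu,\mu)$. Given the collision $(\mu,\nu)$, Chebyshev's inequality shows that $\langle\xi^\mu|\xi^\nu\rangle/N\to\bar m^2$ in probability, and then that $\langle\xi^\mu|\tilde\xi^\nu\rangle/N\to\bar m^3<\bar m$. So these terms contribute $o(M^2p)=o(1)$ as well. ∎

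*Proof of Theorem 1.4.* We use expurgation, as in [8]. Choose $u_1\in(0,\bar m^2)$ with $I(u_1)>I(\bar m)/2$, and put $\eta=(\bar m^2-u_1)/2$. By continuity there are $\delta\in(0,\eta)$ and $\alpha>I(\bar m)/2$ such that

$$\alpha<\min(\alpha_1,I(u_1)),\qquad2\alpha<I(\bar m-\delta)+\eta^2/2.$$

Draw $M=\lceil2e^{\alpha N}\rceil$ patterns. Let $\mathcal C$ consist of those $\xi^\mu$ that satisfy $\langle\xi^\mu|\xi^\nu\rangle\le u_1N$ for all $\nu\ne\mu$. These patterns are distinct. Since $Me^{-NI(u_1)}\to0$, Markov's inequality gives $|\mathcal C|\ge M/2$ with probability tending to one.

Condition on $\tilde\xi^\mu$ and $\xi^\nu$, and suppose that $\nu$ is a rival of $\mu$. Then $\xi^\mu$ arises from $\tilde\xi^\mu$ by independent flips of probability $r/N$, conditioned on an event of probability at least $1/(N+1)$. For independent flips, $\langle\xi^\mu|\xi^\nu\rangle$ has mean at least $m(m-\delta)N\ge(u_1+\eta)N$. By Hoeffding's inequality, the probability that some member of $\mathcal C$ has a rival is at most

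$$M^2e^{-NI(m-\delta)}(N+1)e^{-N\eta^2/2}\to0.$$

Deleting patterns only decreases the sums in Lemma 2.3. Hence, with probability tending to one, the network that stores only $\mathcal C$ retrieves all of its patterns. By Fubini's theorem there are realizations with $|\mathcal C|\ge e^{\alpha N}$ and $\Pi(\mathcal C,T)\to1$. ∎
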